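# The number of generalized intersection cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Activating a fixed number $h$ of hyperplanes on a simplicial cone in $\mathbb R^n$ creates $O(n^{h+1})$ intersection points with the boundary of a bounded convex set. These points encode a family of generalized intersection cuts, and we determine how large the family can be. For $h=1$ the maximum is exactly $\binom{n-1}{\lfloor (n-1)/2\rfloor}$; apart from degenerate cases, the cuts correspond to the vertices of a dual transportation polyhedron. For every fixed $h\ge1$ the maximum is $n^{(h-1)n/2+o(n)}$. Both values are reached when the convex set is the ball circumscribed about the unit cube. The upper bound follows from a general result: a polyhedron with at most $h+1$ variables per inequality, and boundedly many inequalities per support, has at most $n^{(h-1)n/2+o(n)}$ vertices. This improves the estimate given by the Upper Bound Theorem by a factor of $n^{n/2-o(n)}$.

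## 1 Introduction

Let $P\subseteq\mathbb R^n$ be a rational polyhedron, and let $P_I$ be the feasible set of the mixed integer program

$$\min\{cx : x\in P,\ x_j\in\mathbb Z,\ j\in N_1\}. \tag{MIP}$$

A convex set $S$ is *proper* if its interior misses $P_I$. A simplicial cone $C_1\supseteq P$ with apex in $\operatorname{int}S$ yields one intersection cut [2], which passes through the points where the extreme rays of $C_1$ leave $S$. The proper set originally used for this purpose was the ball

$$\Omega:=\Big\{x\in\mathbb R^n:\sum_j x_j(1-x_j)\ge0\Big\},$$

circumscribed about the unit cube. It has no integer point in its interior.

Balas and Margot [4] proposed to *activate* further constraints of $P$, replacing $C_1$ by a smaller polyhedron $C$. They store the points where the edges of $C$ leave $S$, and obtain *generalized intersection cuts* as basic solutions of a linear system with one inequality per point. They show that one activated hyperplane, cutting $k$ rays inside $S$, gives $(k+1)(n-k)$ points. Kazachkov, Nadarajah, Balas and Margot [10] observed that the number of points can grow exponentially with the number $h$ of activated hyperplanes. Balas and Kis [3] related the cuts to lift-and-project cuts.

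We ask how many *cuts* the stored points represent. This is a measure of what is gained by keeping the points instead of the cuts. If $S$ is a split, the cuts come from bases of $C$ [1], so there are only $O(n^h)$ of them for fixed $h$. No such reduction is available for a general $S$, and curved or many-faceted sets are common in nonlinear and bilevel programming (see [15]). The estimate in [4, section 4] is the number of bases of the linear system, which for fixed $h$ gives $n^{hn+o(n)}$. McMullen's Upper Bound Theorem [13] lowers this to $n^{hn/2+o(n)}$. We are not aware of a better general estimate.

We show that for fixed $h\ge 1$ the true worst case is

$$n^{(h-1)n/2+o(n)}.$$

Thus the first activated hyperplane produces fewer than $2^n$ cuts, while each further one multiplies the worst case by about $n^{n/2}$. The contrast is sharper for cuts whose coefficients are no larger than those of the standard cut. One hyperplane in general position gives exactly one such cut, whereas two hyperplanes can give $n^{n/2-o(n)}$.

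Our treatment of $h=1$ rests on the known combinatorics of dual transportation polyhedra [5, 8]. The closest earlier use of this structure that we know of is by Kim, Tawarmalani and Richard [11]. They described cuts for cardinality-constrained linear programs through ratios of coefficients and a transportation problem. Our upper bound borrows the idea of *containers* from the enumeration of independent sets [12, 6, 14], although we use no theorem from that literature. A different extremal question for sparse systems, the size of their planar projections, is studied in [9].

Section 2 defines the cuts to be counted. Section 3 deals with a single hyperplane. Section 4 proves the upper bound for sparse systems, and section 5 gives a matching construction. The last section assembles these into the main result, Theorem 9. Throughout, constants implied by $O(\cdot)$ depend only on the parameters declared fixed.

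## 2 The cut polyhedron

Take as coordinates the slacks $s$ of the $n$ constraints of $C_1$. Then $C_1=\mathbb R^n_+$, with unit vectors $e_j$ along its rays. Let $S$ be a compact proper convex set with $0\in\operatorname{int}S$. As in [4], the activated constraints are satisfied by the apex, so that

$$C=\{s\ge0: Gs\le b\},\qquad G\in\mathbb R^{h\times n},\quad b\ge0 .$$

Call an edge of $C$, bounded or not, *crossing* if exactly one of its vertices lies in $\operatorname{int}S$. A crossing edge meets $\operatorname{bd}S$ in a single point. Let $\mathcal P$ be the set of these *intersection points*, and put

$$\mathcal A:=\{\alpha\in\mathbb R^n:\alpha p\ge1,\ p\in\mathcal P\}. \tag{1}$$

For $\alpha\in\mathcal A$, the inequality $\alpha s\ge1$ is valid for $C\setminus\operatorname{int}S$ ([4, Theorem 4]; see also [10, section 3]). Every inequality that cuts off the apex can be scaled to have right-hand side 1, so the three systems of [4] reduce to (1).

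**Definition.** *A generalized intersection cut, or simply a cut, is an inequality $\alpha s\ge1$ with $\alpha$ a vertex of $\mathcal A$. We denote by $\Gamma(n,h)$ the largest number of cuts over all choices of $C$ and $S$.*

Let $q^j$ be the point where the $j$-th ray of $C_1$ meets $\operatorname{bd}S$. The standard cut $\alpha^1s\ge1$ is defined by $\alpha^1q^j=1$ for all $j$. Since every $s\ge0$ with $\alpha^1s<1$ lies in $\operatorname{int}S$, we have $\alpha^1\in\mathcal A$. We call a cut *dominant* if $\alpha\le\alpha^1$, that is, if $\alpha q^j\le1$ for all $j$. This is condition (2) of [4, Theorem 4].

**Proposition 1.** *Every $p\in\mathcal P$ has at most $h+1$ nonzero components, and at most $2^h$ points of $\mathcal P$ have the same support.*

*Proof.* At least $n-1$ constraints are tight along an edge, and at most $h$ of them are activated ones. This gives the first claim.

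The smallest face of $C$ containing $p$ is a vertex or an edge. It is determined by the support of $p$ and the set of activated hyperplanes through $p$. Its relative interior contains no other point of $\mathcal P$, which gives the second claim. □

## 3 Cuts from a single hyperplane

For a matrix $c=(c_{ij})$ with rows $0,\dots,k$ and $l\ge1$ columns, the *dual transportation polyhedron* is

$$D(c):=\{(U,W): U_0=0,\ W_j-U_i\ge c_{ij}\ \text{for all } i,j\}.$$

The pairs $(i,j)$ that are tight at a point form a bipartite graph. We use the following fact [5, 8]:

> $D(c)$ has at most $\binom{k+l-1}{k}$ vertices. It has exactly this many if the tight graph of every vertex is free of cycles.

The vertices correspond to the maximal cells of a subdivision of a product of two simplices, and the binomial coefficient is the normalized volume of that product.

Let the activated constraint be $as\le1$. The vertices of $C$ are $v^0:=0$ and $v^i:=e_i/a_i$ for $a_i>0$. Define

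$$K:=\{i:a_i>0,\ v^i\in\operatorname{int}S\},\qquad J:=\{1,\dots,n\}\setminus K,\qquad k:=|K|.$$

The crossing edges are indexed by the pairs $(i,j)\in(K\cup\{0\})\times J$. Their intersection points are

$$p^{ij}=v^i+\theta_{ij}(e_j-a_jv^i),\qquad\theta_{ij}>0 .$$

Put $\gamma_{ij}:=1/\theta_{ij}-a_j$. This number is positive unless $a_j>0$ and $v^j\in\operatorname{bd}S$. Introduce the variables

$$u_i:=1-\alpha v^i\quad(i\in K\cup\{0\}),\qquad w_j:=\alpha_j-a_j\quad(j\in J).$$

Then $u_0=1$, and the remaining variables arise from $\alpha$ by an invertible affine map.

**Theorem 2.** *Suppose that the activated constraint is $as\le1$, that $J\ne\emptyset$, and that no vertex of $C$ lies on $\operatorname{bd}S$. Then $\alpha\mapsto(\log u,\log w)$ is a bijection from the cuts onto the vertices of $D(c)$, where $c_{ij}=\log\gamma_{ij}$.*

*Proof.* Substitution gives

$$\alpha p^{ij}-1=(1-\theta_{ij}a_j)(1-u_i)+\theta_{ij}(a_j+w_j)-1=\theta_{ij}(w_j-\gamma_{ij}u_i).$$

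Hence (1) is equivalent to

$$w_j\ge\gamma_{ij}u_i,\qquad i\in K\cup\{0\},\ j\in J. \tag{2}$$

The inequalities with $i=0$ force $w>0$. At a vertex, every $u_i$ with $i\in K$ occurs in a tight inequality, so $u>0$ as well.

Taking logarithms maps the positive solutions of (2) bijectively onto $D(c)$ and preserves the tight pairs. It also preserves the rank of the tight rows. To see this, multiply the column of each variable by the value of that variable, and divide the tight row $(i,j)$ by $w_j=\gamma_{ij}u_i$. The result is the row $(i,j)$ of $D(c)$. Thus vertices correspond to vertices. □

**Corollary 3.** *Under the assumptions of Theorem 2, exactly one cut is dominant. Its coefficients are*

$$\alpha_j=\alpha^1_j\quad(j\in J),\qquad \alpha_i=a_i\Big(1-\min_{j\in J}\frac{\gamma_{0j}}{\gamma_{ij}}\Big)\quad(i\in K).$$

*Proof.* For $j\in J$ we have $q^j=p^{0j}$, so a dominant cut has $w_j=\gamma_{0j}$. At a vertex, $u_i=\min_j w_j/\gamma_{ij}$ for $i\in K$. This gives the formula.

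Conversely, the formula defines a vertex of (2), and this vertex has the largest $u$ compatible with $w_j=\gamma_{0j}$, $j\in J$. Since $\alpha^1$ is a solution with the same $w$, it follows that $\alpha\le\alpha^1$. □

The next theorem covers the degenerate cases too.

**Theorem 4.** *With one activated hyperplane there are at most $\binom{n-1}{\lfloor(n-1)/2\rfloor}$ cuts. For each $1\le k\le n-1$ there is a rational instance with $S=\Omega$, and with the apex not on the hyperplane, that has exactly $\binom{n-1}{k}$ cuts.*

*Proof.* (a) *Upper bound.* First let the constraint be $as\le1$. If $v^j\in\operatorname{bd}S$, then $p^{ij}=v^j$ for all $i$. The variable $\alpha_j$ then has a lower bound and occurs nowhere else in (1), so deleting it does not change the number of vertices. The proof of Theorem 2 applies to the remaining system.

Next let the constraint be $as\le0$, and let $k$ be the number of positive $a_i$. The extreme rays of $C$ are the $e_j$ with $a_j\le0$, and the vectors $e_i/a_i+e_j/|a_j|$ with $a_i>0>a_j$. The variables with $a_j=0$ can be deleted as before. In terms of $U_i:=-\alpha_i/a_i$ and $W_j:=\alpha_j/|a_j|$, what remains is already of the form $D(c)$.

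In both cases there are $l\le n-k$ columns. This gives at most $\binom{n-1}{k}$ vertices if $l\ge1$, and at most one if $l=0$.

(b) *Construction.* Let $x=f+s$, where $f_1=\dots=f_k=0$ and $f_{k+1},\dots,f_n$ are distinct rationals in $(0,1)$. Activate $\sum_{i\le k}(i+1)s_i\le1$, and take $P=C$ with all variables $x_j$ integer.

At the vertices $f+v^i$, $i=0,\dots,k$, the function $\sum_j x_j(1-x_j)$ takes the distinct positive values

$$\rho_i=\sum_{j>k}f_j(1-f_j)+\frac{i}{(i+1)^2}.$$

So Theorem 2 applies with $K=\{1,\dots,k\}$. With $\sigma_j:=\frac12-f_j$ we find

$$\theta_{ij}=\sigma_j+\sqrt{\sigma_j^2+\rho_i},\qquad c_{ij}=-\log\theta_{ij}.$$

The derivative of $\log(\sigma+\sqrt{\sigma^2+\rho})$ with respect to $\sigma$ is $(\sigma^2+\rho)^{-1/2}$, which decreases strictly with $\rho$. Therefore

$$c_{ij}+c_{i'j'}>c_{ij'}+c_{i'j}\qquad\text{whenever }\rho_i<\rho_{i'},\ \sigma_j<\sigma_{j'}.$$

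For such indices, $(i,j')$ and $(i',j)$ cannot both be tight at a point of $D(c)$.

Suppose a tight graph contains a cycle. Let $i$ be the row on the cycle with the smallest $\rho_i$, and let $j,j'$ be its neighbors on the cycle, with $\sigma_j<\sigma_{j'}$. Let $i'$ be the other neighbor of $j$ on the cycle. Then $(i,j')$ and $(i',j)$ are both tight, a contradiction. Hence there are $\binom{n-1}{k}$ cuts. □

## 4 The vertices of a sparse system

For $h\ge2$ the preceding change of variables is not available, and we rely on Proposition 1 alone. A system with that sparsity can have on the order of $n^{h+1}$ inequalities. We show that its vertices can be divided into relatively few groups, each of which uses only about $n^h$ of them.

**Lemma 5.** *Fix $h,\kappa\ge1$. Let $\mathcal T$ be a system of linear "$\ge$" inequalities in $N$ variables. Suppose that each has exactly $h+1$ nonzero coefficients, all positive, and that at most $\kappa$ have the same support.*

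*Then there is a family of $(\log N)^{O(N)}$ subsets of $\mathcal T$, each of size $O(N^h\log^{h+1}N)$, with the following property. If $\alpha$ is a solution at which at most $N$ inequalities are tight, then some member of the family contains all the tight inequalities.*

*Proof.* Assume $N$ is large, and set

$$\rho:=\frac1{\log N},\qquad \Delta:=\lceil4h\kappa N^{h-1}\rho^{-h-1}\rceil,\qquad B:=\lceil\rho^h\Delta/2\rceil .$$

Given $\alpha$, we construct a set $\mathcal K$, its *container*, which includes the tight inequalities and has at most $N\Delta$ members. We then count the sets that can arise.

(a) *Lowering the coordinates.* Decrease all coordinates of $\alpha$ slightly, to obtain a point $y^0$ that violates exactly the inequalities tight at $\alpha$. For $i=1,\dots,N$, we obtain $y^i$ from $y^{i-1}$ by lowering coordinate $i$ from $y^0_i$ to a value $y_i$, chosen as follows.

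For an inequality $T$ containing variable $i$, define its *threshold* $t_i(T)$ as the value of that variable which makes $T$ tight when the other coordinates are those of $y^{i-1}$. Thus $y^{i-1}$ satisfies $T$ if and only if $t_i(T)\le y_i^0$. There are two cases.

- If at least $\Delta$ inequalities containing $i$ are satisfied by $y^{i-1}$, call $i$ *regular*. Let $y_i$ be the $\Delta$-th largest of their thresholds, counted with multiplicity. Let $E_i$ consist of $\Delta$ of these inequalities with thresholds in $[y_i,y_i^0]$.
- Otherwise call $i$ *exhausted*, and choose $y_i\le y^0_i$ below all the thresholds.

In either case at most $\Delta-1$ further inequalities become violated. Since the coefficients are nonnegative, an inequality once violated stays violated. So the set $\mathcal V$ of inequalities violated by $y:=y^N$ satisfies

$$|\mathcal V|\le N+N(\Delta-1)=N\Delta .$$

Moreover, $\mathcal V$ includes every inequality that contains an exhausted variable.

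(b) *Sampling the variables.* Put each index into a set $I_0$ independently with probability $\rho$. For regular $i$, let $X_i$ be the number of members of $E_i$ all of whose variables other than $i$ lie in $I_0$. The mean of $X_i$ is $\rho^h\Delta$.

A member of $E_i$ shares a variable other than $i$ with at most $h\kappa N^{h-1}$ members, itself included. Hence the variance of $X_i$ is at most $h\kappa N^{h-1}\rho^h\Delta$. By Chebyshev's inequality,

$$\Pr(X_i<B)=\Pr(X_i<\rho^h\Delta/2)\le\frac{4h\kappa N^{h-1}}{\rho^h\Delta}\le\rho .$$

Add to $I_0$ all regular $i$ with $X_i<B$. The resulting set has expected size at most $2\rho N$. We may therefore fix a set $I$ with $|I|\le2\rho N$ such that, for every regular $i\notin I$, at least $B$ members of $E_i$ have all their other variables in $I$.

(c) *Defining the container.* For regular $i\notin I$, list all inequalities that contain $i$ and whose other variables lie in $I$. Order the list by nonincreasing threshold, breaking ties by a fixed order on $\mathcal T$.

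The list starts with some number $A_i$ of inequalities with threshold above $y_i^0$. These are violated by $y^{i-1}$ and so belong to $\mathcal V$. They are followed by at least $B$ inequalities with threshold in $[y_i,y_i^0]$.

Let $m_i:=\lfloor A_i/B\rfloor+1$, and let $\ell_i$ be the threshold in position $m_iB$ of the list. Since $A_i<m_iB\le A_i+B$, we have

$$y_i\le\ell_i\le y_i^0. \tag{3}$$

For $i\in I$ put $\ell_i:=y_i$, so that (3) holds for these indices too. Put $m_i:=0$ if $i\in I$ or $i$ is exhausted.

Let $\mathcal K$ consist of the inequalities that contain an exhausted variable outside $I$, together with those among the others that are violated by $\ell$. The right side of (3) shows that $\mathcal K$ includes all inequalities tight at $\alpha$. The left side, together with (a), shows that $\mathcal K\subseteq\mathcal V$. Hence $|\mathcal K|\le N\Delta=O(N^h\log^{h+1}N)$.

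(d) *Counting the containers.* There are at most $2^N$ choices for $I$. Each member of $\mathcal V$ contributes to at most $h+1$ of the numbers $A_i$. Therefore

$$\sum_i m_i\le N+(h+1)N\Delta/B=O(N\log^hN).$$

The number of nonnegative integer vectors of length $N$ with sum at most $M$ is $\binom{N+M}{N}\le(e(1+M/N))^N$. So there are $(\log N)^{O(N)}$ choices for $m$.

Fix $I$ and $m$. This also fixes the set of exhausted variables outside $I$. Every listed threshold $t_i(T)$ is an affine function, determined by $I$, $i$ and $T$, of

$$\varphi:=(y_j^0,y_j)_{j\in I}\in\mathbb R^{2|I|}.$$

Indeed, it is computed from the values $y_j$ for $j<i$ and $y^0_j$ for $j>i$, all with $j\in I$. Consider the following affine functions of $\varphi$:

- the differences of two thresholds in the same list;
- the slacks of the inequalities $T\in\mathcal T$ with no exhausted variable outside $I$, when each variable $j\in I$ of $T$ is set to $y_j$, and each of its other variables is set to any one of the thresholds in the list of that variable.

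The signs of the first group determine the order of every list. Hence they determine which inequality defines each $\ell_i$. The signs of the second group then determine $\mathcal K$.

There are at most $N|\mathcal T|^2+|\mathcal T|^{h+2}=N^{O(1)}$ of these functions. A collection of $M$ affine functions on $\mathbb R^d$ has at most $(2M+1)^d$ sign vectors in $\{-,0,+\}^M$, by the count of faces in a hyperplane arrangement [7]. So at most $N^{O(\rho N)}=2^{O(N)}$ containers arise from the given $I$ and $m$. Multiplying the three counts proves the lemma. □

The signs of the coefficients are unrestricted in the next result.

**Theorem 6.** *Fix $h,\kappa\ge1$. Let a polyhedron in $\mathbb R^n$ be defined by inequalities with at most $h+1$ nonzero coefficients each, at most $\kappa$ of which have the same support. Then it has at most*

$$n^{(h-1)n/2}(\log n)^{O(n)}$$

*vertices.*

*Proof.* Relax the right-hand sides by small generic amounts. This does not decrease the number of vertices. We may thus assume that the polyhedron is full-dimensional and that exactly $n$ inequalities are tight at each vertex.

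There are $O(n^h)$ inequalities with at most $h$ variables; call them *short*. Write the others in "$\ge$" form with positive coefficients, using the $N=2n$ variables $(\alpha,-\alpha)$, and apply Lemma 5 to them. Every vertex of the given polyhedron is then a vertex of a polyhedron in $\mathbb R^n$ defined by one container together with the short inequalities.

Such a polyhedron has at most $M=O(n^h\log^{h+1}n)$ inequalities, where we may take $M\ge n$. If it has a vertex, one more inequality turns it into a polytope without removing any vertex. By the Upper Bound Theorem [13], an $n$-polytope with at most $M+1$ facets has at most $2\binom{M+1}{\lfloor n/2\rfloor}$ vertices, and

$$2\binom{M+1}{\lfloor n/2\rfloor}\le\big(O(n^{h-1}\log^{h+1}n)\big)^{n/2}.$$

It remains to multiply by the number $(\log n)^{O(n)}$ of containers. □

By Proposition 1, Theorem 6 applies to $\mathcal A$ with $\kappa=2^h$.

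It also applies when $S$ is unbounded. In that case an unbounded edge that never leaves $S$ contributes an inequality $\alpha r\ge0$, where $r$ is its direction. These directions are extreme rays of $\{s\ge0:Gs\le0\}$, and the argument of Proposition 1 bounds their supports in the same way. We may then take $\kappa=2^{h+1}$.

## 5 Attaining the bound with a ball

Fix $h\ge2$. We construct an instance in which a face of $\mathcal A$ behaves like a product of about $n/2$ polygons, each with about $n^{h-1}$ sides. Most of the variables come in pairs, one pair per polygon. The remaining few are shared by all pairs and serve to give distinct supports to the sides.

Let $n$ be large and $q:=\lfloor n/\log n\rfloor$. Put $q_2=\dots=q_{h-1}=q$, and choose $q_1\in\{q,q+1\}$ so that $m:=(n-\sum_lq_l)/2$ is an integer. The variables $s=(\xi,\eta,z)$ are

$$\xi_i,\ \eta_i\quad(1\le i\le m),\qquad z_{ld}\quad(1\le l\le h-1,\ 1\le d\le q_l).$$

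With the weights $\omega_{ld}:=d\,(q+2)^{l-h}$, define

$$X:=\sum_i(\xi_i+\eta_i),\quad Y:=\sum_i\eta_i,\quad Z_l:=\sum_dz_{ld},\quad Z:=\sum_lZ_l,\quad V:=\sum_{l,d}\omega_{ld}z_{ld}.$$

For $\delta\ge0$, let $C^\delta$ be obtained from $\mathbb R^n_+$ by activating the $h$ constraints

$$hX-Z-Z_l\le\delta\quad(l=1,\dots,h-1),\qquad Y-V\le\delta. \tag{4}$$

Put $L:=(X+Z)/h$. Let $R$ be the set of generators of the extreme rays of the cone $C^0$, scaled so that $L(r)=1$.

We single out two kinds of *special* rays. The first kind consists of the vectors $he_j$ with $j$ a $z$-coordinate. They satisfy (4) strictly for $\delta=0$.

For the second kind, take a tuple $\mathbf d=(d_1,\dots,d_{h-1})$ with $1\le d_l\le q_l$, and put $\mu(\mathbf d):=\sum_l\omega_{ld_l}$. These numbers lie in $(0,1)$, and they are distinct because the $d_l$ are their digits in base $q+2$. There are $\tau\ge q^{h-1}$ of them. Let $r(i,\mathbf d)$ have components

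$$\xi_i=1-\mu(\mathbf d),\qquad\eta_i=\mu(\mathbf d),\qquad z_{ld_l}=1\quad(l=1,\dots,h-1),$$

and zeros elsewhere. It satisfies all of (4) with equality for $\delta=0$.

At a special ray of either kind, exactly $n-1$ constraints of $C^0$ are tight, and they determine the ray up to scaling. Hence the special rays belong to $R$.

A *selection* $\pi$ assigns to each $i=1,\dots,m$ two consecutive numbers $\lambda_i<\lambda_i'$ from the sorted list of the $\mu(\mathbf d)$. There are $(\tau-1)^m$ selections. Let $R_\pi$ consist of all rays of the first kind and the $2m$ rays $r(i,\mathbf d)$ with $\mu(\mathbf d)\in\{\lambda_i,\lambda_i'\}$. These are $n$ linearly independent vectors. Finally, define the linear function

$$a^\pi s:=\sum_i\big(\lambda_i\lambda_i'(\xi_i+\eta_i)-(\lambda_i+\lambda_i')\eta_i\big).$$

**Lemma 7.** *There is a quadratic form $F$, negative definite on $\{L=0\}$, such that for every selection $\pi$:*

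*(i) $a^\pi r+F(r)\ge0$ for all $r\in R$, with equality exactly for $r\in R_\pi$;*

*(ii) $a^\pi(he_j)+F(he_j)<0$ whenever $j$ is a $\xi$- or $\eta$-coordinate.*

*Proof.* Write $|\cdot|$ for the Euclidean norm. Take $F:=F_0+M_1F_1+M_2F_2+M_3F_3$, where

$$\begin{aligned}
F_0&:=2YV-|\eta|^2, & F_1&:=X^2-\sum_i(\xi_i+\eta_i)^2,\\
F_2&:=Z^2-|z|^2-(h-1)(h-2)X^2, & F_3&:=X\big(Z-(h-1)X\big).
\end{aligned}$$

The constants $M_1,M_2,M_3\ge1$ are chosen in this order, each sufficiently large in terms of $n$ and the preceding ones.

For (i), there are finitely many pairs $(r,\pi)$. So the inequality holds strictly whenever the first nonzero number among $F_3(r),F_2(r),F_1(r)$ is positive. We show that this first nonzero number is never negative, and then treat the rays at which all three vanish.

Summing the first $h-1$ constraints of $C^0$ gives $Z\ge(h-1)X$. Hence $F_3(r)\ge0$. Suppose $F_3(r)=0$.

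If $X=0$, then $r$ is an extreme ray of the orthant of the $z$-variables, so it is special of the first kind. In this case $F(r)=a^\pi r=0$, as required.

If $X>0$, then the first $h-1$ constraints are all tight. Together with $L(r)=1$, this gives $X=1$ and $Z_l=1$ for all $l$. Consequently

$$F_2(r)=\sum_l\Big(1-\sum_dz_{ld}^2\Big)\ge0 .$$

If $F_2(r)=0$, then $z$ is the indicator vector of a tuple $\mathbf d$. Next, $F_1(r)\ge0$, with equality only if a single pair $(\xi_i,\eta_i)$ is nonzero. In that case $\xi_i=1-\eta_i$ and $0\le\eta_i\le\mu:=\mu(\mathbf d)$. Since $r$ is extreme, $\eta_i$ equals $0$ or $\mu$.

For $\eta_i=0$ we get $a^\pi r+F(r)=\lambda_i\lambda_i'>0$. For $\eta_i=\mu$ we have $r=r(i,\mathbf d)$ and

$$a^\pi r+F(r)=\lambda_i\lambda_i'-(\lambda_i+\lambda_i')\mu+\mu^2=(\mu-\lambda_i)(\mu-\lambda_i').$$

Because $\lambda_i$ and $\lambda_i'$ are consecutive, this is nonnegative, and it vanishes exactly when $r\in R_\pi$. This proves (i).

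For (ii), at $he_j$ we have $F_0\le0$, $F_1=0$, $F_2\le0$ and $F_3=-(h-1)h^2$, while $a^\pi(he_j)<h$.

It remains to check definiteness. On $\{L=0\}$ we have $Z=-X$. Using $2YV\le\frac12|\eta|^2+2m|\omega|^2|z|^2$, we obtain

$$F\le-(hM_3-M_2-M_1)X^2-(M_2-2m|\omega|^2)|z|^2-M_1\sum_i(\xi_i+\eta_i)^2-\tfrac12|\eta|^2 .$$

The right-hand side is negative definite once $M_2>2m|\omega|^2$ and $hM_3\ge M_1+M_2$. □

**Theorem 8.** *Fix $h\ge2$. For all large $n$ there is a rational instance with $S=\Omega$ and $h$ activated hyperplanes, none passing through the apex, that has at least*

$$n^{(h-1)n/2}(\log n)^{-O(n)}$$

*dominant cuts. All the constraints of $C$ define facets of $P$.*

*Proof.* We use the following observation three times. Suppose exactly $n$ inequalities of a finite system are tight at a solution, and their coefficient vectors are independent. After a sufficiently small change of the data, the same $n$ inequalities determine a nearby vertex, at which all the others remain strict.

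(a) *Choosing an ellipsoid.* Since $F$ is negative definite on $\{L=0\}$, the form $Q:=M_4L^2-F$ is positive definite for $M_4$ large. For $\varepsilon>0$, the set

$$S:=\{s:L(s)+\varepsilon Q(s)\le1\}$$

is an ellipsoid with $0$ in its interior. If $L(r)=1$, the ray through $r$ meets $\operatorname{bd}S$ at $t_rr$, where $1/t_r=1+\varepsilon t_rQ(r)$. Note that $t_r\to1$ as $\varepsilon\to0$.

Identify $L$ with its coefficient vector, and substitute $\alpha=(1+\varepsilon M_4)L+\varepsilon a$. Since $Q(r)=M_4-F(r)$,

$$\alpha(t_rr)-1=\varepsilon t_r\big(ar+F(r)+(1-t_r)Q(r)\big). \tag{5}$$

Thus, in the variables $a$, the system (1) for $C^0$ and $S$ is a small perturbation of the system in Lemma 7(i).

Fix $\varepsilon$ small enough. Then each selection $\pi$ gives a vertex $\alpha^\pi$ of $\mathcal A$ that is tight exactly at the points $t_rr$, $r\in R_\pi$. By (5) and Lemma 7(ii), we have $\alpha^\pi q^j<1$ for the $\xi$- and $\eta$-coordinates. For the $z$-coordinates, $q^j$ is one of the tight points. So $\alpha^\pi$ is dominant.

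(b) *Moving the hyperplanes off the apex.* For $\delta>0$ we have $C^\delta=\delta C^1$. If $\delta$ is small, all vertices of $C^\delta$ lie in $\operatorname{int}S$, so the crossing edges are the unbounded ones. These have the form $\delta v+\operatorname{cone}(r)$, where $r\in R$ and $(v,r)$ runs through a finite list independent of $\delta$. The intersection point of such an edge tends to $t_rr$ as $\delta\to0$.

Every extreme ray of the recession cone $C^0$ is the direction of some edge of $C^\delta$. For a special ray $r$ this edge is unique. Indeed, a constraint tight along the edge must be tight at $r$ in $C^0$, and there are only $n-1$ such constraints. For a ray of the first kind, the edge is the corresponding ray of $C_1$, so its intersection point is still $q^j$.

Fix a small rational $\delta>0$. By the observation, every $\alpha^\pi$ persists as a vertex, with the edges parallel to $R_\pi$ as its tight set. The relations between $\alpha^\pi$ and the points $q^j$ persist as well.

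Exactly $n$ constraints of $C^\delta$, the nonnegativities, are tight at $0$. Exactly $n-1$ independent constraints, including all of (4), are tight in the relative interior of the edge parallel to $r(i,\mathbf d)$. Hence every constraint defines a facet.

(c) *Passing to the ball.* Some invertible affine map $x=f+\Phi s$ takes $S$ onto $\Omega$. Replace $f$ and $\Phi$ by close rational approximations, and replace $S$ by the preimage of $\Omega$ under the new map. The crossing edges are unchanged and the intersection points move only slightly, so the conclusions of (b) still hold. Let $P:=f+\Phi C^\delta$, with all variables $x_j$ integer. Then $\Omega$ is proper.

Different selections have different tight sets, so there are at least $(\tau-1)^m$ dominant cuts. Since $m=n/2-O(n/\log n)$ and $\tau\ge\lfloor n/\log n\rfloor^{h-1}$,

$$m\log(\tau-1)\ge\frac{h-1}{2}\,n\log n-O(n\log\log n).\qquad\square$$

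## 6 The worst-case number of cuts

We can now state the main result.

**Theorem 9.** *For $n\ge2$,*

$$\Gamma(n,1)=\binom{n-1}{\lfloor(n-1)/2\rfloor}.$$

*For every fixed $h\ge1$, as $n\to\infty$,*

$$\log\Gamma(n,h)=\frac{h-1}{2}\,n\log n+O(n\log\log n).$$

*Both statements remain true if the maximum is restricted to rational instances with $S=\Omega$ in which no activated hyperplane contains the apex. For $h\ge2$, the second also remains true if only dominant cuts are counted.*

*Proof.* The first statement is Theorem 4, with $k=\lceil(n-1)/2\rceil$ for the lower bound. It implies the second statement for $h=1$. For $h\ge2$, the upper bound follows from Proposition 1 and Theorem 6, and the lower bound from Theorem 8. □

Each cut constructed in Theorems 4 and 8 is valid for the full-dimensional set $C\setminus\operatorname{int}S$ and is tight at $n$ affinely independent points of it. It therefore defines a facet of the convex hull of this set, and cannot be omitted from a linear description of that hull. Theorem 8 also shows that the exponent $(h-1)/2$ in Theorem 6 cannot be lowered for $\kappa\ge2^h$.

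\*

We have determined, for a fixed number of activated hyperplanes, the exponent of the largest number of cuts that the resulting intersection points can represent. With one hyperplane in general position, the cuts are governed by a transportation matrix, and the single dominant one has a closed form. With two hyperplanes, $O(n^3)$ points can already encode $n^{n/2-o(n)}$ dominant cuts. Our bounds leave open the second-order term of $\log\Gamma(n,h)$ for $h\ge2$, and they do not cover the case in which $h$ grows with $n$.
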